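# A short convergence proof for the generalized prediction-correction framework by comparing two objectives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex optimization; Prediction-correction framework; Nonexpansive map; Convergence rate

**Abstract.** We give a short proof of the convergence theorem of Bai and Rao for their generalized prediction-correction framework, assuming that a saddle point exists and that their two matrices $H$ and $G$ are symmetric positive definite. Expanding one square gives an inequality between two steps of the method, taken with possibly different objectives. Global convergence, the ergodic rate and the nonergodic rate all follow from this inequality. The ergodic bounds as originally printed need three corrections: a factor $1/\eta$, where $\eta$ is the correction stepsize, a lower bound on the dual radius, and an infimum restricted to solutions. A scalar example shows that each correction is necessary.

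## 1. Introduction

This note concerns the linearly constrained convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1}$$

with a closed proper convex function $\theta$ on $\mathbb R^n$, a closed convex set $\mathcal X\subseteq\mathbb R^n$, and data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. Let $\mathcal X^*$ be its solution set, and let $\Omega^*$ be the set of saddle points of $L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle$ on $\mathcal X\times\mathbb R^m$. We assume $\Omega^*\neq\emptyset$, as any statement of convergence to a saddle point requires.

Bai and Rao [1] solve (1) by a generalized prediction-correction (GPC) framework, recalled in Section 2. Their main result [1, Theorem 3.1] asserts convergence of the iterates, an $O(1/T)$ ergodic rate for the objective error and the infeasibility, and an $O(1/T)$ rate for the squared residual.

### 1.1. Related work

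The closest earlier arguments follow the variational inequality technique of He and Yuan [6, 7, 8], which has three parts.

- A variational inequality for the predictor is combined with a four-point identity to give a one-step estimate. This yields the contraction property and the ergodic rate.
- A second calculation, on two consecutive iterations, shows that the residual is nonincreasing.
- A passage to the limit in the optimality conditions shows that cluster points are saddle points.

For GPC, the first part is [1, Lemma 3.1], and the reader is referred to [2] for the rest. The same three parts appear in the recent analysis of Wu [12, Theorem 5.1, Lemma 6.2 and Theorem 5.3], where the correction matrix is the identity.

Related schemes have also been treated with monotone operators. Latafat and Patrinos [9, Theorems 3.1 and 3.2] allow asymmetric preconditioners, and prove the contraction property and the decrease of the residual by separate calculations. Xue [13, 14] analyzes splitting methods through generalized resolvents and their relaxations. Once an iteration map is known to be averaged, convergence and the residual rate are classical [5, 10]. Averagedness involves no function values, however, so objective bounds are drawn from a further inequality, as in [5, Proposition 4].

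### 1.2. Motivations and contributions

We ask whether *one calculation can supply all three conclusions*. It can, if the objective is allowed to vary.

- **One inequality.** Lemma 3.1 compares a GPC step for one objective with a GPC step for another. For equal objectives it says that the iteration map is averaged. It also gives the ergodic rate, because *every pair $(x;\lambda)$ with $Ax=b$ is a fixed point of GPC for the affine objective $\langle\lambda,A\,\cdot-b\rangle$*. The variational inequality reformulation, the four-point identity, the second calculation and the limit in the optimality conditions are all avoided. The only result we quote is the basic characterization of a proximal point.

- **The exact statement.** The ergodic item of [1, Theorem 3.1] is false as printed. Theorem 3.1 below proves the other two items in full and this item in corrected form, under the matrix conditions of [1]. Remark 3.1 lists the corrections, and Section 4 shows that none can be omitted.

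Testing a trajectory against stationary solutions of a modified problem is an old idea. It underlies Bénilan's integral solutions of evolution equations [4] and equilibrium-independent dissipativity in control [11]. Our contribution is to use it to merge the estimates for GPC. The closing steps of the proof are standard: the fixed-point argument is that of [5, 10], and the separation of objective error from infeasibility is that of [3, Theorem 3.60].

### 1.3. Notations

For a symmetric positive definite matrix $H$, we put $\|w\|_H^2=\langle w,Hw\rangle$. A stacked vector is written $w=(x;\lambda)$, and $\partial g$ is the subdifferential of $g$. Let $f$ equal $\theta$ on $\mathcal X$ and $+\infty$ elsewhere. This function is closed, proper and convex. The two inequalities defining a saddle point say exactly that

$$\Omega^*=\{(x;\lambda)\mid Ax=b,\ A^\top\lambda\in\partial f(x)\}.\tag{2}$$

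## 2. Fixed-point reformulation

Fix $\rho,\beta,\eta>0$, $\alpha\in\mathbb R$ and a nonsingular matrix $M$. We write the step of [1] for an arbitrary closed proper convex objective $g$.

> **One GPC step for $g$, starting from $w=(x;\lambda)$.**
>
> **Prediction Step:** Compute $\tilde w=(\tilde x;\tilde\lambda)$ from
> $$\tilde x=\arg\min_y\Big\{g(y)+\frac\rho2\big\|y-x-A^\top\lambda/\rho\big\|^2\Big\},\tag{3a}$$
> $$\tilde\lambda=\lambda-\beta\big[A\tilde x-b+\alpha A(\tilde x-x)\big].\tag{3b}$$
>
> **Correction Step:** With $e=w-\tilde w$, return
> $$S_g(w)=w-\eta Me.\tag{4}$$

The method of [1] is $w^{k+1}=S_f(w^k)$, with predictors $\tilde w^k$ and residuals $e^k=w^k-\tilde w^k$. Its convergence condition is that

$$H=QM^{-1}\quad\text{and}\quad G=Q^\top+Q-\eta M^\top HM\quad\text{are symmetric positive definite},\tag{5}$$

where

$$Q=\begin{bmatrix}\rho\mathbf I&A^\top\\ \alpha A&\frac1\beta\mathbf I\end{bmatrix}.$$

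The proximal point (3a) exists, is unique, and is characterized by the inclusion below [3, Theorems 6.3 and 6.39]. The formula for $Qe$ is then read off from the definition of $s$ and from (3b):

$$s:=A^\top\lambda+\rho(x-\tilde x)\in\partial g(\tilde x),\qquad Qe=\begin{pmatrix}s-A^\top\tilde\lambda\\ A\tilde x-b\end{pmatrix}.\tag{6}$$

In particular, $\tilde x=x$ if and only if $A^\top\lambda\in\partial g(x)$. In that case (3b) gives $\tilde\lambda=\lambda$ if and only if $Ax=b$. Since $M$ is nonsingular,

$$S_g(w)=w\iff\tilde w=w\iff Ax=b\ \text{ and }\ A^\top\lambda\in\partial g(x).\tag{7}$$

By (2), the fixed points of $S_f$ are exactly the points of $\Omega^*$.

## 3. A comparison inequality and the convergence theorem

We first compare two steps, and then obtain the theorem by choosing the second step suitably.

**Lemma 3.1.** *Assume (5). For $i=1,2$, take one GPC step for a closed proper convex function $g_i$ from a point $w_i$, with predictor $\tilde w_i$ and residual $e_i$. Put*

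$$d=g_1(\tilde x_1)-g_1(\tilde x_2)+g_2(\tilde x_2)-g_2(\tilde x_1)\in[-\infty,\infty).$$

*Then*

$$\|S_{g_1}(w_1)-S_{g_2}(w_2)\|_H^2+\eta\|e_1-e_2\|_G^2+2\eta d\le\|w_1-w_2\|_H^2.\tag{8}$$

**Proof.** Let $\Delta$ denote a quantity of the first step minus the same quantity of the second. Expanding the square, and using $HM=Q$ and $\Delta w=\Delta e+\Delta\tilde w$, we get

$$\begin{aligned}\|\Delta w\|_H^2-\|\Delta w-\eta M\Delta e\|_H^2&=2\eta\langle\Delta w,Q\Delta e\rangle-\eta^2\|M\Delta e\|_H^2\\&=\eta\|\Delta e\|_G^2+2\eta\langle\Delta\tilde w,Q\Delta e\rangle.\end{aligned}$$

By (6), $Q\Delta e=(\Delta s-A^\top\Delta\tilde\lambda;\ A\Delta\tilde x)$. The two terms containing $A$ cancel in the last inner product, and $s_i\in\partial g_i(\tilde x_i)$ gives

$$\langle\Delta\tilde w,Q\Delta e\rangle=\langle s_1,\tilde x_1-\tilde x_2\rangle+\langle s_2,\tilde x_2-\tilde x_1\rangle\ge d.\qquad\blacksquare$$

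**Theorem 3.1.** *Assume (5), let $w^*=(x^*;\lambda^*)$ be any point of $\Omega^*$, and run GPC from any $w^0$.*

*(i) We have $\|w^k-w^{k+1}\|\to0$, and $w^k$ converges to some $w^\infty\in\Omega^*$.*

*(ii) For every integer $T\ge0$ and every $\varsigma\ge1+2\|\lambda^*\|$, the average $\bar x_T=\frac1{T+1}\sum_{k=0}^T\tilde x^k$ satisfies*

$$|\theta(\bar x_T)-\theta(x^*)|\le\frac{\gamma_\varsigma}{2\eta(T+1)},\qquad\|A\bar x_T-b\|\le\frac{\gamma_\varsigma}{2\eta(T+1)(1+\|\lambda^*\|)},\tag{9}$$

*where $\gamma_\varsigma=\inf_{\hat x\in\mathcal X^*}\sup_{\|\lambda\|\le\varsigma}\|(\hat x;\lambda)-w^0\|_H^2$.*

*(iii) Let $c>0$ be the largest number for which $\eta G-cM^\top HM$ is positive semidefinite. For all integers $k\ge T\ge0$,*

$$\|M(w^k-\tilde w^k)\|_H^2\le\frac{1}{(T+1)c}\|w^0-w^*\|_H^2.$$

**Proof.** We always take $g_1=f$ in Lemma 3.1.

*Proof of (iii).* Take $g_2=f$. Then $d=0$, so $S_f$ is nonexpansive in $\|\cdot\|_H$. Hence $\eta\|Me^k\|_H=\|w^k-w^{k+1}\|_H$ is nonincreasing. Now put $w_1=w^j$ and $w_2=w^*$ in (8), so that $e_2=0$, and sum over $j=0,\dots,T$. For $k\ge T$ we obtain

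$$(T+1)c\|Me^k\|_H^2\le c\sum_{j=0}^T\|Me^j\|_H^2\le\eta\sum_{j=0}^T\|e^j\|_G^2\le\|w^0-w^*\|_H^2.$$

*Proof of (i).* By (iii), $w^k-S_f(w^k)=\eta Me^k\to0$. By nonexpansiveness, the $H$-distance from $w^k$ to any fixed point is nonincreasing. So $\{w^k\}$ is bounded and has a cluster point $w^\infty$. As $S_f$ is continuous, $w^\infty$ is a fixed point, that is, $w^\infty\in\Omega^*$. The distance $\|w^k-w^\infty\|_H$ is then nonincreasing and tends to zero along a subsequence, so it tends to zero.

*Proof of (ii).* Given $\hat x\in\mathcal X^*$ and any $\lambda\in\mathbb R^m$, take

$$g_2(x)=\langle\lambda,Ax-b\rangle,\qquad w_2=(\hat x;\lambda).$$

By (7), $S_{g_2}(w_2)=\tilde w_2=w_2$. Also $g_2(\hat x)=0$ and $f(\hat x)=\theta(x^*)$. Thus (8) with $w_1=w^k$ gives

$$2\eta\big[\theta(\tilde x^k)-\theta(x^*)-\langle\lambda,A\tilde x^k-b\rangle\big]\le\|w^k-w_2\|_H^2-\|w^{k+1}-w_2\|_H^2.$$

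Put $\delta=\theta(\bar x_T)-\theta(x^*)$ and $r=A\bar x_T-b$. Summing over $k=0,\dots,T$ and using convexity, we find

$$2\eta(T+1)\big(\delta-\langle\lambda,r\rangle\big)\le\|w^0-(\hat x;\lambda)\|_H^2.$$

Take the supremum over $\|\lambda\|\le\varsigma$ and then the infimum over $\hat x$:

$$\delta+\varsigma\|r\|\le C:=\frac{\gamma_\varsigma}{2\eta(T+1)}.$$

On the other hand, (2) gives $\delta\ge\langle\lambda^*,r\rangle\ge-\|\lambda^*\|\|r\|$. Since $\varsigma-\|\lambda^*\|\ge1+\|\lambda^*\|$, the two inequalities yield $(1+\|\lambda^*\|)\|r\|\le C$, and then $-C\le\delta\le C$. ■

**Remark 3.1.** Theorem 3.1 relates to the wording of [1, Theorem 3.1] as follows.

(i) The convergence statement is the same.

(ii) In [1], the bounds (9) are printed without the factor $1/\eta$, for every $\varsigma>0$, and with the infimum over $\mathcal X$. The factor $1/\eta$ is present in [1, (19)] but is lost in [1, (16)]. Our constant agrees with the printed one when $\eta=1$ and is smaller when $\eta>1$.

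(iii) In [1], the index $k$ is not quantified and $c$ may depend on $T$. We obtain the bound for all $k\ge T$ with an explicit $c$ independent of $T$. The reading with arbitrary $k\ge0$ also follows, with $c/(T+1)$ in place of $c$, from our case $T=0$.

## 4. Application to a scalar problem

This section is not used in the proof above. It shows that the corrections in Remark 3.1(ii) are forced.

**Proposition 4.1.** *Fix any $\eta>0$. Among instances with $m=n=1$ that satisfy (5), the second bound in (9) with $T=1$ can fail after any one of the following changes:*

*(a) $1/\eta$ is replaced by a smaller constant;*

*(b) $\varsigma$ is given a positive value below $1+2\|\lambda^*\|$, for any prescribed value of $\|\lambda^*\|$;*

*(c) the infimum defining $\gamma_\varsigma$ is taken over $\mathcal X$.*

**Proof.** Let $\mathcal X=\mathbb R$, $A=1$, $b=0$ and $\theta(x)=-ax$ with $a\ge0$. The only saddle point is $(0;-a)$. Choose $\rho=\beta=1$, $\alpha=-1$ and $M=(t/\eta)Q$ with $0<t<1$. Then

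$$Q=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad H=\frac\eta t\,\mathbf I,\qquad G=2(1-t)\mathbf I,$$

so (5) holds. With $\mu^k=\lambda^k+a$, the iteration reads

$$\tilde x^k=x^k+\mu^k,\qquad x^{k+1}=(1-t)x^k+t\mu^k,\qquad\mu^{k+1}=(1-t)\mu^k-tx^k.$$

Hence $\bar x_1=(1-t)x^0+\lambda^0+a$.

For $w^0=(0;1)$ we have $\bar x_1=1+a$ and $\gamma_\varsigma=\eta(1+\varsigma)^2/t$. In the second bound of (9), the ratio of the left side to the right side is therefore

$$t\left(\frac{2+2a}{1+\varsigma}\right)^2.$$

For $\varsigma=1+2a$ this ratio is $t$, which can be arbitrarily close to $1$. This proves (a). For $0<\varsigma<1+2a$ it exceeds $1$ when $t$ is close to $1$, which proves (b).

Finally, $H$ is a multiple of the identity, so an infimum over $\mathcal X=\mathbb R$ makes $\gamma_\varsigma$ independent of $x^0$. Since $|\bar x_1|\to\infty$ as $x^0\to\infty$, (c) follows. ■

## 5. Concluding remarks

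When a saddle point exists and (5) holds, the convergence theory of GPC reduces to the single inequality (8). Comparing the method with itself gives convergence and the nonergodic rate. Comparing it with a stationary run for an affine objective gives the ergodic rate. The proof of (8) uses the predictor only through the subgradient inclusion and the formula for $Qe$ in (6), so the same comparison may shorten the analysis of other prediction-correction methods.

## References

[1] J. Bai, S. Rao, A new insight on the prediction-correction framework with applications to several first-order methods, Optimization Online, https://optimization-online.org/wp-content/uploads/2025/07/paper.pdf.

[2] J. Bai, S. Rao, D. Han, R. Sun, Double-proximal augmented Lagrangian methods with improved convergence condition, Optimization Online, 2024.

[3] A. Beck, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

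[4] P. Bénilan, Équations d'évolution dans un espace de Banach quelconque et applications, Thèse d'État, Orsay, 1972.

[5] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834, 2014.

[6] B. He, X. Yuan, On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method, SIAM J. Numer. Anal. 50 (2012) 700-709.

[7] B. He, X. Yuan, On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers, Numer. Math. 130 (2015) 567-577.

[8] B. He, X. Yuan, On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization, Commun. Optim. Theory 2023 (2023) Article number 28.

[9] P. Latafat, P. Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, arXiv:1602.08729, 2016.

[10] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591-597.

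[11] J. W. Simpson-Porco, Equilibrium-independent dissipativity with quadratic supply rates, arXiv:1709.06986, 2017.

[12] X. Wu, A prediction-correction analysis of two-way block splitting in distributed learning, arXiv:2609.27924, 2026.

[13] F. Xue, A generalized forward-backward splitting operator: degenerate analysis and applications, arXiv:2109.02064, 2021.

[14] F. Xue, The operator splitting schemes revisited: primal-dual gap and degeneracy reduction by a unified analysis, arXiv:2302.09500, 2023.
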